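# The Limits of Block-by-Block Policies for Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we bound how far the policies of Tang (2020) for adaptive submodular maximization under a partition matroid can be improved. These policies are *block-by-block*: they never return to a block after leaving it. We construct a two-block instance on which every such policy obtains at most $0.549$ of the optimum, even if it chooses the order and has unlimited computation. This is nearly tight for two blocks, where we show that locally greedy selection in random order obtains $0.544$. When the order is prescribed, the limit is exactly $1/2$, even for fully adaptive submodular functions. Finally, Tang's linear-time policy, whose known guarantee is below $0.194$, has worst-case ratio exactly $\min\{1/2,\ 1-\ln(2-\epsilon)/\ln(1/\epsilon)\}$, with or without full adaptive submodularity.

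## 1. Introduction

A partition matroid divides the items into blocks and gives each block its own budget. For a monotone submodular objective, Fisher et al. (1978) show that filling the blocks greedily, one after another, gives a $1/2$ approximation. Calinescu et al. (2011) obtain $1-1/e$. In this non-adaptive setting, selecting block by block is no restriction, since a solution can be computed in advance and then selected in any order.

In the adaptive setting of Golovin and Krause (2011a), selecting an item reveals its state, so the order matters. Golovin and Krause (2011b) prove that adaptive greedy is a $1/2$ approximation under a matroid constraint. Tang (2020, 2021) gives two faster policies for partition matroids, both of which finish one block before opening the next. The *Locally Greedy* policy has ratio $1/2$. The *Generalized Adaptive Stochastic Greedy* policy adds the sampling technique of Mirzasoleiman et al. (2015) and uses $O(n\log\frac1\epsilon)$ evaluations. Its proved ratio is $\frac{1-1/e-\epsilon}{4-2/e-2\epsilon}<0.194$, under a stronger assumption called full adaptive submodularity. How much could be gained by a better analysis, a better rule inside each block, or a better order of the blocks? We give three answers.

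1. No choice of rule and order guarantees more than $0.549$, even with two blocks and unlimited computation (Theorem 1). In particular, $1-1/e$ is out of reach. For two blocks the best guarantee is at least $0.544$ (Theorem 2).
2. If the order is prescribed, no rule guarantees more than $1/2$, even under full adaptive submodularity (Lemma 3).
3. Tang's linear-time policy already attains $1/2$ when $\epsilon\le(3-\sqrt5)/2$, without the stronger assumption. We determine its ratio for every $\epsilon$ (Theorem 3).

*Remark:* We know of no earlier upper limit on the ratio of block-by-block policies. In the independent-state model of Asadpour and Nazerzadeh (2016), a non-adaptive policy achieves $1-1/e$, so Theorem 1 has no analogue there. Korula et al. (2018) and Buchbinder et al. (2020) show that non-adaptive greedy beats $1/2$ in random order. The latter also give bad instances for that particular algorithm, whereas Theorem 1 covers every selection rule.

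Our proofs borrow several ideas. Hiding optimal items among look-alikes goes back to Nemhauser and Wolsey (1978); see also Vondrák (2013). Esfandiari et al. (2021) use states that reveal overlaps to bound batch policies. Additive secret sharing is standard (Ito et al. 1987), and Golovin and Krause (2011a) use a form of secret sharing for objectives that are not adaptive submodular. Theorem 2 compares two greedy runs, in the spirit of Buchbinder et al. (2020). Feldman et al. (2017) observe that selecting optimal items can offset the loss from sampling.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$.

### 2.1. Items and States

The ground set $E$ has $n$ items. A random realization $\Phi$, drawn from a known prior with finite support, assigns a state to each item. A partial realization $\psi$ records the states of a subset $\mathrm{dom}(\psi)$, and $\psi\subseteq\psi'$ means that $\psi'$ extends $\psi$. We consider only partial realizations of positive probability. The utility of a set $S$ is $f(S,\Phi)\ge0$.

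### 2.2. Policies and Problem Formulation

A policy $\pi$ selects items one at a time, using the observed states and possibly private randomness. Its expected utility is $f_{avg}(\pi)$. The policy $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ as if nothing had been observed.

The set $E$ is partitioned into blocks $B_1,\dots,B_b$ with capacities $1\le d_i\le|B_i|$. A policy is feasible if it always selects at most $d_i$ items from each $B_i$. Let $\pi^{opt}$ be a deterministic optimal feasible policy, let $S^*$ be the set it selects, and let $\mathrm{OPT}=f_{avg}(\pi^{opt})$. Note that $S^*$ depends only on $\Phi$.

**Definition 1.** A feasible policy is *block-by-block* if, in every run, its selections from each block are consecutive. It is *ordered* if it also visits blocks in increasing order of index.

### 2.3. Adaptive Submodularity, Monotonicity and Fully Adaptive Submodularity

Let $\Delta(e\mid\psi)$ be the expected increase in utility from adding $e$ to $\mathrm{dom}(\psi)$, conditioned on $\psi$. Define $\Delta(\pi\mid\psi)$ in the same way for the set selected by $\pi$. Every instance in this paper is *adaptive monotone* and *adaptive submodular*:
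$$\Delta(e\mid\psi)\ge\Delta(e\mid\psi')\ge0\qquad\text{whenever }\psi\subseteq\psi'.$$

**Definition 2** (Tang 2020)**.** Let $\Omega(V,a)$ be the set of policies that select at most $a$ items, all from $V$. An instance is *fully adaptive submodular* if, for all $V\subseteq E$ and $a\in[|V|]$, extending $\psi$ never increases $\max_{\pi\in\Omega(V,a)}\Delta(\pi\mid\psi)$.

The *gain* of a selection $e$ is $\Delta(e\mid\psi)$, where $\psi$ is everything observed before it. The next lemma is standard (Golovin and Krause 2011a,b).

**Lemma 1.** *Let $\pi$ be any policy, feasible or not, with final observation $\Psi$. Then $f_{avg}(\pi)$ equals $\mathbb E f(\emptyset,\Phi)$ plus the expected sum of its gains, and*
$$\mathrm{OPT}\le f_{avg}(\pi)+\mathbb E\sum_{e\in S^*}\Delta(e\mid\Psi).$$

*Proof:* The first claim follows by conditioning on the history before each selection. By monotonicity, $\mathrm{OPT}\le f_{avg}(\pi^{opt}@\pi)=f_{avg}(\pi@\pi^{opt})$. In the second part of $\pi@\pi^{opt}$, each $e\in S^*$ gains at most $\Delta(e\mid\Psi)$. $\Box$

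## 3. Block-by-Block Policies

### 3.1. A Hard Instance

We begin with the main theorem.

**Theorem 1.** *There is an adaptive monotone and adaptive submodular instance, with two blocks of equal capacity, on which every block-by-block policy $\pi$ has $f_{avg}(\pi)\le0.549\,\mathrm{OPT}$.*

*Proof:* Each item will have a hidden level. A policy that switches blocks twice can learn all the levels. A block-by-block policy learns about them only through marginal values, and these force it to spend its first block on poor items.

**The utility.** Let $d$ be a large multiple of $1000$, and set
$$t=0.443\,d,\qquad \lambda=1-1/d,\qquad \rho=\lambda^{-t}+2/5 .$$
Since $\lambda^{-t}\ge e^{0.443}>1.557$, we have
$$\lambda^{-t}-1\ge(d-t)/d. \tag{1}$$
Both blocks have $N$ items and capacity $d$. Each item $e$ independently receives a level $L(e)\in[4]$ with $\Pr[L(e)\ge\ell]=\eta^{\ell-1}$, where $\eta>0$ is small.

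For a set $S$, let $x_i,y_i,z_i,w_i$ count the items of $S\cap B_i$ at levels $1,2,3,4$. With $j=3-i$, define
$$u_i=(\lambda^{x_i-t}-1)^+\lambda^{y_i},\qquad r_i=1+\frac25\Big(1-\frac{x_j+y_j}{d}\Big)^++\Big(u_i-\frac{y_j}{d}\Big)^+,$$
$$h_L(S)=\sum_{i=1}^2\Big[\rho-\Big(1-\frac{w_i}{d}\Big)^+\lambda^{z_i}\,r_i\Big].$$
Write $h_L(e\mid T)=h_L(T\cup\{e\})-h_L(T)$. The following lemma, proved in the Appendix, says when different levels look alike.

**Lemma 2.** *The function $h_L$ is monotone and submodular, $h_L(\emptyset)=0$, and every singleton has value $\rho/d$. The vector $(h_L(e\mid T))_{e\in E}$ is unchanged by each of the following operations.*

*(a) Capping the levels in $B_1$ at $1$, provided that $T\subseteq B_1$ has fewer than $t$ items, all of level $1$.*

*(b) Capping the levels in $B_1$ at $2$, provided that $T\subseteq B_1$ has fewer than $d$ items, all of level at most $2$, and fewer than $d-t$ of level $2$.*

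*(c) Capping all levels at $3$, provided that $T$ has no item of level $4$.*

**The states.** Choose keys $k_1\in B_1$ and $k_2\in B_2$ uniformly, independently of each other and of $L$. Give every nonempty $T\subseteq E$ a *message* that contains:

- the vector $(h_L(e\mid T))_{e\in E}$;
- the name of the other block's key, if $T$ is a single item;
- the whole function $L$, if $T=\{k_1,k_2\}$.

Encode the finitely many possible messages as elements of a finite cyclic group. Independently for each $T$, give each member of $T$ a *share*, with the shares uniform subject to their sum being the message of $T$. The state of an item is the list of its shares. Then $\Phi$ determines $L$, and we set $f(S,\Phi)=h_L(S)$.

A nonempty observation $\psi$ determines the message of $\mathrm{dom}(\psi)$, and singleton values do not depend on $L$. Hence
$$\Delta(e\mid\psi)=h_L(e\mid\mathrm{dom}(\psi))\quad\text{for every $L$ consistent with }\psi .$$
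Given $\psi\subseteq\psi'$, apply this identity to both with one $L$ consistent with $\psi'$. Lemma 2 then shows that the instance is adaptive monotone and adaptive submodular.

**The optimum.** Select any item of $B_1$ to learn $k_2$. Select $k_2$ to learn $k_1$, and select $k_1$, if necessary, to learn $L$. With probability tending to $1$ as $N\to\infty$, each block contains at least $d$ items of level $4$, and we can finish with $w_1,w_2\ge d-2$. Since $r_i\le\rho$,
$$\liminf_{N\to\infty}\mathrm{OPT}\ge2\rho\,(1-2/d). \tag{2}$$

**Block-by-block policies.** A policy that has selected $S$ can be simulated from the messages of the subsets of $S$ alone. For each $T$, the simulator draws the shares uniformly as they are needed, except for the last one, which it computes from the message of $T$. By fixing all private randomness, we may therefore assume that the policy is deterministic and sees only these messages. By symmetry, assume that it starts in $B_1$.

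Call a selection *lucky* if one of the following holds:

(a) it is among the first $t$ selections from $B_1$ and has level above $1$;

(b) it is from $B_1$, and it has level above $2$ or equals $k_1$;

(c) it is from $B_2$ and has level $4$.

Suppose the first lucky selection is of kind (a), (b) or (c). Every subset $T$ of the earlier selections then satisfies the hypothesis of the corresponding part of Lemma 2, and $k_1\notin T$. So if we rerun the policy with the same keys and with the levels capped as in that part, it sees the same messages. It therefore makes the same selections, up to and including the lucky one.

The capped run is determined by the capped levels and the keys. Given these, the true level of any fixed item exceeds its cap with probability at most $\eta$. Also, the selections of a capped run from $B_1$ are independent of $k_1$, because no message of a subset of $B_1$ involves $k_1$. A union bound shows that a lucky selection occurs with probability at most $3d\eta+d/N$.

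If no selection is lucky, then $z_1=w_1=w_2=0$. Put $z=z_2/d\in[0,1]$. The capacity of $B_2$ gives $x_2+y_2\le d-z_2$, so $r_1\ge1+\frac25z$. Also $r_2\ge1$. Since $h_L\le2\rho$ in every case,
$$f_{avg}(\pi)\le2\rho-\min_{z\in[0,1]}\Big(1+\frac25z+\lambda^{dz}\Big)+2\rho\Big(3d\eta+\frac dN\Big). \tag{3}$$

Let $N\to\infty$, then $\eta\to0$, then $d\to\infty$. We have $\lambda^{dz}\to e^{-z}$ uniformly, and $\frac25z+e^{-z}\ge\frac25(1+\ln\frac52)$. The bound on $f_{avg}(\pi)/\mathrm{OPT}$ given by (2) and (3) does not depend on $\pi$, and its limit is at most
$$1-\frac{1+\frac25(1+\ln\frac52)}{2\,(e^{0.443}+\frac25)}<0.5488 .$$
Suitable finite parameters therefore give the theorem. $\Box$

### 3.2. Locally Greedy Policy in Random Order

The Locally Greedy policy spends $d_i$ rounds in $B_i$, each time selecting an item of that block with the largest gain. With two blocks, a coin toss for the order brings it within $0.005$ of the limit in Theorem 1.

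**Theorem 2.** *On every instance with two blocks, the Locally Greedy policy with a uniformly random order obtains at least $0.544\,\mathrm{OPT}$.*

*Proof:* We may subtract $\mathbb Ef(\emptyset,\Phi)$ from all utilities and scale so that $\mathrm{OPT}=1$. Let $\pi^i$ be the Locally Greedy policy that starts in $B_i$, and let $j=3-i$.

For $x\in[0,1]$, let $G_i(x)$ be the expected total gain of its first $xd_i$ rounds in $B_i$. Let $H_i(x)$ be that of its first $xd_j$ rounds in $B_j$. We interpolate linearly between integer numbers of rounds, and derivatives are right derivatives. These functions are concave, because gains do not increase within a block. Let $a_i$ be the last slope of $G_i$. Put
$$G=G_1+G_2,\qquad H=H_1+H_2,\qquad a=a_1+a_2,\qquad R=2-G(1).$$
The expected utility in random order is $1-(R-H(1))/2$. It suffices to show that $R-H(1)\le0.912$.

To *stop a phase at* $x<1$ means to run an $x$ fraction of its rounds, rounded down. The slope at $x$ is the block's capacity times the expected largest gain then available in it. It therefore bounds the expected sum of marginal values of any selection from that block within its capacity, at that time or after further observations. We apply Lemma 1 three times.

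First, concatenate the first phases of $\pi^1$ and $\pi^2$, both stopped at $x$. The expected utility is at most $G(x)$, so
$$1\le G(x)+G'(x). \tag{4}$$

Second, run $\pi^i$ with its second phase stopped at $x$. This gives $1\le G_i(1)+H_i(x)+a_i+H_i'(x)$. Summing over $i$,
$$\nu:=\inf_{0\le x<1}\big(H(x)+H'(x)\big)\ge R-a. \tag{5}$$

Third, follow that run by $\pi^j$, with its second phase stopped at $y$. The first phase of $\pi^j$ selects from $B_j$, so it adds at most $H_i'(x)$. Its second phase adds at most $H_j(y)$. The items of $S^*$ in $B_j$ and in $B_i$ contribute at most $H_i'(x)$ and $H_j'(y)$, respectively. Hence
$$1\le G_i(1)+H_i(x)+2H_i'(x)+H_j(y)+H_j'(y).$$
Summing over $i$ and taking the infimum over $y$ gives
$$H(x)+2H'(x)\ge R-\nu. \tag{6}$$

Integrating $H+H'\ge\nu$ on $[0,3/4]$ gives $H(3/4)\ge(1-e^{-3/4})\nu$. Integrating (6) on $[3/4,1]$ gives $H(1)\ge\beta H(3/4)+(1-\beta)(R-\nu)$, where $\beta=e^{-1/8}$. Let $\gamma=2\beta-1-e^{-7/8}=0.34813\ldots$, so that $\beta-\gamma=0.53436\ldots$. Using (5),
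$$R-H(1)\le\beta R-\gamma\nu\le(\beta-\gamma)R+\gamma a .$$
Finally, integrate (4) on $[0,0.348]$ and use $G'\ge a$ afterwards. This gives $R\le1+e^{-0.348}-0.652\,a$. Since $0.652(\beta-\gamma)>\gamma$ and $a\ge0$,
$$R-H(1)\le(\beta-\gamma)(1+e^{-0.348})<0.912 .\qquad\Box$$

## 4. Ordered Policies

### 4.1. A Hard Instance

Tang's guarantees hold for any prescribed order of the blocks. In that setting a simple example lowers the limit to $1/2$.

**Lemma 3.** *For every $N$, there is a fully adaptive submodular instance on which every ordered policy obtains at most $(\frac12+\frac1{2N})\mathrm{OPT}$.*

*Proof:* Let $B_1=[N]$, $B_2=\{0\}$ and $d_1=d_2=1$. All items have the same state $\theta$, which is uniform on $[N]$. The utility is the coverage function
$$f(S,\theta)=\mathbf 1[\theta\in S]+\mathbf 1[S\setminus\{\theta\}\ne\emptyset].$$
Every singleton has value $1$, and no set has value above $2$. So the maximum in Definition 2 is at least $1$ before any observation and at most $1$ afterwards. After one observation $\theta$ is known, and the remaining comparisons follow from the submodularity of $f(\cdot,\theta)$.

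Selecting $0$ and then $\theta$ gives utility $2$. An ordered policy selects $\theta$ with probability at most $1/N$, so it obtains at most $1+1/N$. $\Box$

### 4.2. Generalized Adaptive Stochastic Greedy Policy

Tang's policy $\pi^{gasg}$ has a parameter $\epsilon\in(0,1)$. It is ordered and spends $d_i$ rounds in $B_i$. In each round it samples $\lceil\frac{|B_i|}{d_i}\ln\frac1\epsilon\rceil$ items uniformly from $B_i$ and selects a sampled item of largest gain. Ties are broken by a fixed order. We allow sampling with or without replacement; in the latter case the sample size is capped at $|B_i|$. The policy uses at most $n\ln\frac1\epsilon+\sum_id_i$ evaluations.

Fix a block of capacity $d$, and put $q=\epsilon^{1/d}$. Let $\mu(m)$ be the probability that the sample misses a given set of $m$ items. Conditioned on missing such a set, the sample is uniform on the rest of the block, so it misses a given further item with probability at most $q$. Thus
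$$\mu(m+j)\le q^j\mu(m). \tag{7}$$
Define
$$M=\frac{\ln(2-\epsilon)}{\ln(1/\epsilon)}\in(0,1),\qquad \epsilon_0=\frac{3-\sqrt5}{2}.$$
Since $\epsilon(2-\epsilon)^2-1=(\epsilon-1)(\epsilon^2-3\epsilon+1)$, we have $M\ge1/2$ exactly when $\epsilon\ge\epsilon_0$, with equality at $\epsilon_0$. We also use the function $Y(x)=q^{-x}-1$, which satisfies
$$q^jY(j)+(1-q^j)Y(j-1)=qY(j). \tag{8}$$

The next lemma supplies a potential function. Its proof is in the Appendix.

**Lemma 4.** *Let $\epsilon\ge\epsilon_0$ and $\kappa=1/M-1$. For $s=0,\dots,d$ there are numbers $C_s\ge0$ and nondecreasing functions $U_s$ on $\{0,\dots,d\}$ such that $C_0=C_d=0$, $U_s(0)=0$, $U_0(j)=\kappa j$ and $U_d\equiv0$. For $s\ge1$ they satisfy*
$$q^jU_{s-1}(j)+(1-q^j)\big(U_{s-1}(j-1)-1\big)\le U_s(j)\quad(j\ge1), \tag{9}$$
$$U_{s-1}(j)+C_{s-1}-1\le U_s(j)+C_s\quad(j\ge0). \tag{10}$$

**Lemma 5.** *Let $\epsilon\ge\epsilon_0$, and suppose the uniform samples satisfy (7). Condition on $\Phi$ and on the history before the block. Let $Q$ be a set of at most $d$ items of the block, and let $\Psi$ be the observation when the block ends. The expected total gain in the block is at least $\kappa\,\mathbb E\sum_{e\in Q}\Delta(e\mid\Psi)$.*

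*Proof:* Fix $\theta>0$. Call an item *live* if its current marginal value is at least $\theta$, and call a round a *hit* if it selects a live item. The live set only shrinks, and a selected item leaves it. We show that the expected number of hits is at least $\kappa$ times the expected number of items of $Q$ that are live at the end. Integrating over $\theta$ then proves the lemma.

Suppose $s$ rounds remain, with $j$ live items in $Q$ and $D$ other live items in the block. Put $v=\mu(D)$, which never decreases during the run. By (7), the next round is a hit with probability at least
$$1-vq^j=(1-v)+v(1-q^j).$$
Rank the items of the block by marginal value, using the tie-breaking order. The item of rank $m$ is selected when it is sampled and $m-1$ given items are not. This has probability $\mu(m-1)-\mu(m)$, which is nonincreasing in $m$. The live items hold the first $D+j$ ranks. So a live item of $Q$ is selected with probability at least $\mu(D)-\mu(D+j)\ge v(1-q^j)$.

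Consider the potential $U_s(j)+(1-v)C_s$. Its expected value after the round, minus the probability of a hit, is at most
$$v\Big[q^jU_{s-1}(j)+(1-q^j)\big(U_{s-1}(j-1)-1\big)\Big]+(1-v)\Big[U_{s-1}(j)+C_{s-1}-1\Big],$$
where the first bracket is $0$ if $j=0$. By (9) and (10), this is at most the current potential. The potential starts at $0$ and ends at $\kappa$ times the final value of $j$, which proves the claim. $\Box$

We can now determine the ratio of $\pi^{gasg}$.

**Theorem 3.** *For every $\epsilon\in(0,1)$, the infimum of $f_{avg}(\pi^{gasg})/\mathrm{OPT}$ over all adaptive monotone and adaptive submodular instances is*
$$\min\Big\{\frac12,\ 1-\frac{\ln(2-\epsilon)}{\ln(1/\epsilon)}\Big\}.$$
*The infimum over fully adaptive submodular instances is the same.*

*Proof:* Suppose $\epsilon\ge\epsilon_0$. Apply Lemma 5 to each block with $Q=S^*\cap B_i$, which is fixed given $\Phi$. Later observations only decrease marginal values, so Lemma 1 gives
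$$f_{avg}(\pi^{gasg})\ge\kappa\big(\mathrm{OPT}-f_{avg}(\pi^{gasg})\big).$$
The ratio is therefore at least $\kappa/(1+\kappa)=1-M$. If $\epsilon<\epsilon_0$, then (7) also holds with $\epsilon_0$ in place of $\epsilon$, and the same argument gives $1/2$.

Lemma 3 shows that the infimum is at most $1/2$. For the other bound, take one block of capacity $d$, deterministic states, and $f(S)=|S\cap Q|$ with $|Q|=d$. This instance is fully adaptive submodular, and $\mathrm{OPT}=d$.

Let $J_s$ count the unselected items of $Q$ after $s$ rounds. In the limit $n\to\infty$, a round reduces this count from $j$ to $j-1$ with probability $1-q^j$ and otherwise leaves it unchanged. By (8), $q^{-s}Y(J_s)$ is then a martingale. Its increments are $O(1/d)$ for fixed $\epsilon$, so $Y(J_d)$ has mean $q^dY(d)=1-\epsilon$ and variance $O(1/d)$. Hence $J_d/d\to M$ in probability as $d\to\infty$, and the ratio tends to $1-M$. $\Box$

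At $\epsilon=\epsilon_0$, the policy uses at most $0.963\,n+\sum_id_i$ evaluations and has the best guarantee of any ordered policy.

*Remark:* Interleaving escapes both limits when the capacities are large. Suppose all capacities equal $d$, and exchange the two loops of $\pi^{gasg}$, so that it makes $d$ sweeps with one round per block. As in Tang (2020), a round gains in expectation at least $(1-\epsilon)/d$ times the sum of the $d$ largest marginal values in its block. If $F_s$ is the expected utility after $s$ sweeps, Lemma 1 gives $F_s-F_{s-1}\ge\frac{1-\epsilon}{d}(\mathrm{OPT}-F_s)$. The ratio is therefore at least $1-(1+\frac{1-\epsilon}{d})^{-d}$. With $\epsilon=0.1$, this exceeds $0.59$ on the instance of Theorem 1. On that instance, a linear-time policy beats every block-by-block policy.

## 5. Conclusion

Finishing one block before opening the next has a cost that computation cannot remove. With a prescribed order the best guarantee is exactly $1/2$, and Tang's linear-time policy attains it. With a free order, the best guarantee lies in $[0.544,0.549]$ for two blocks and in $[1/2,0.549]$ for arbitrarily many blocks. We have not determined these two constants exactly. The instance of Theorem 1 uses exponentially long states, and we do not claim that it is fully adaptive submodular. The free-order limit under that stronger assumption remains open.

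## Appendix

*Proof of Lemma 2:* Call a set function $g$ *admissible* if it is nonnegative and each decrement $\delta_eg(S)=g(S)-g(S\cup\{e\})$ is nonnegative and nonincreasing in $S$. Sums of admissible functions are admissible. So are products, because
$$\delta_e(gg')(S)=g(S)\,\delta_eg'(S)+g'(S\cup\{e\})\,\delta_eg(S).$$
If $g$ has nonnegative, nonincreasing decrements, then $g^+$ is admissible, because $\delta_e(g^+)=\min\{g^+,\delta_eg\}$. These rules show in turn that $u_i$, $r_i$ and $2\rho-h_L$ are admissible. Hence $h_L$ is monotone and submodular. Since $r_i(\emptyset)=\rho$, we have $h_L(\emptyset)=0$.

The value $h_L(e\mid T)$ depends on $L$ only through the levels in $T\cup\{e\}$. None of the three operations changes a level in $T$, so it suffices to vary the level of one item $e\notin T$. If $T$ has no item of level $4$, an item of $B_i$ at level $3$ or $4$ has marginal value $\lambda^{z_i}r_i/d$. This proves (c).

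Let $T$ be as in (b). Then $r_1=1+\frac25+u_1$, and an item of $B_1$ at level $3$ or $4$ has marginal value $r_1/d$. An item of $B_1$ at level $2$ decreases $r_1$ by $u_1/d$. It decreases $r_2$ by $(\frac25+1)/d$, because $x_1+y_1+1\le d$ and, by (1), $(y_1+1)/d\le\lambda^{-t}-1=u_2$. Its marginal value is therefore also $r_1/d$. This proves (b).

A set $T$ as in (a) also satisfies the hypothesis of (b). An item of $B_1$ at level $1$ decreases $r_1$ by $\lambda^{x_1-t}/d=(1+u_1)/d$ and decreases $r_2$ by $\frac{2}{5d}$. Its marginal value is again $r_1/d$, which proves (a). Taking $T=\emptyset$ and using the symmetry between the blocks gives the singleton values. $\Box$

*Proof of Lemma 4:* Define
$$m_s(x)=\frac{\ln(1+q^sY(x))}{\ln(1/q)},\qquad g_s(x)=\frac{m_s(x)}{M}-x,$$
$$U_s=g_s^+,\qquad C_s=\frac{d-m_s(d)}{M}-\kappa s .$$
We have $m_0(x)=x$, $m_s(0)=0$ and $m_d(d)=dM$. The function $m_s(x)$ is convex in each variable separately, since it is a positive multiple of the logarithm of a sum of exponentials.

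Thus $g_s$ is convex with $g_s(0)=0$, so $U_s$ is nondecreasing. Also $U_0(j)=\kappa j$ and $U_d(d)=0$, which gives $U_d\equiv0$. The sequence $C_s$ is concave with $C_0=C_d=0$, so it is nonnegative.

The difference $m_{s-1}(x)-m_s(x)$ is nonnegative and increasing in $x$. Hence
$$U_{s-1}(j)-U_s(j)\le\frac{m_{s-1}(d)-m_s(d)}{M}=C_s-C_{s-1}+\kappa .$$
Since $M\ge1/2$, we have $\kappa\le1$, and (10) follows.

By (8) and the concavity of the logarithm,
$$q^jm_{s-1}(j)+(1-q^j)m_{s-1}(j-1)\le m_s(j).$$
So (9) holds with $g$ in place of $U$. This proves (9) when $g_{s-1}(j-1)$ and $g_{s-1}(j)$ are both nonnegative. If $g_{s-1}(j)\le0$, then $U_{s-1}(j)=U_{s-1}(j-1)=0$, and the left side of (9) is negative.

The remaining case is $g_{s-1}(j-1)<0<g_{s-1}(j)$, which forces $j\ge2$. Since $\ln(1+y)/y$ is decreasing and $Y(j-1)\ge(j-1)Y(1)$,
$$\frac{m_{s-1}(j)}{m_{s-1}(j-1)}\le\frac{Y(j)}{Y(j-1)}=\frac1q+\frac{Y(1)}{Y(j-1)}\le\frac1q+\frac1{j-1}.$$
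Together with $m_{s-1}(j-1)/M<j-1$, this gives $g_{s-1}(j)\le(j-1)Y(1)\le Y(j)$. The left side of (9) is therefore at most $q^jY(j)-(1-q^j)=0$. $\Box$

## References

Asadpour A, Nazerzadeh H (2016) Maximizing stochastic monotone submodular functions. *Management Science* 62(8).

Buchbinder N, Feldman M, Filmus Y, Garg M (2020) Online submodular maximization: Beating 1/2 made simple. *Mathematical Programming* 183.

Calinescu G, Chekuri C, Pál M, Vondrák J (2011) Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40(6).

Esfandiari H, Karbasi A, Mirrokni V (2021) Adaptivity in adaptive submodularity. *COLT*. arXiv:1911.03620.

Feldman M, Harshaw C, Karbasi A (2017) Greed is good: Near-optimal submodular maximization via greedy optimization. *COLT*.

Fisher ML, Nemhauser GL, Wolsey LA (1978) An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8.

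Golovin D, Krause A (2011a) Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research* 42.

Golovin D, Krause A (2011b) Adaptive submodular optimization under matroid constraints. arXiv:1101.4450.

Ito M, Saito A, Nishizeki T (1987) Secret sharing scheme realizing general access structure. *IEEE Globecom*.

Korula N, Mirrokni V, Zadimoghaddam M (2018) Online submodular welfare maximization: Greedy beats 1/2 in random order. *SIAM Journal on Computing* 47(3).

Mirzasoleiman B, Badanidiyuru A, Karbasi A, Vondrák J, Krause A (2015) Lazier than lazy greedy. *AAAI*.

Nemhauser GL, Wolsey LA (1978) Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3(3).

Tang S (2020) Linear-time algorithms for adaptive submodular maximization. arXiv:2007.04214.

Tang S (2021) Beyond pointwise submodularity: Non-monotone adaptive submodular maximization in linear time. *Theoretical Computer Science* 850. arXiv:2008.05004.

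Vondrák J (2013) Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42(1).
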